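# OPTIMAL TWO-PASS LASSO SCREENING TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening shrinks a lasso problem by discarding codewords that provably receive zero weight. The dome test of Xiang and Ramadge does this in two passes, in linear time and with a constant number of codewords in memory, by confining the dual solution to a region of radius $r$. Later work halved the radius. We show that $r/2$ is the worst-case limit for regions built from the same correlations, and we go below it without a third pass. A new closed-form dome test has radius arbitrarily close to $r/(2\sqrt{1+\gamma})$, where $\gamma=\min\{\lambda_{\max}^2,\lambda/\lambda_{\max}\}$. A second test is optimal up to an arbitrarily small tolerance: no two-pass test offers a better guarantee, even with randomization and memory for $o(m/\log m)$ of the $m$ codewords. Both new tests are deterministic, run in linear time and store a number of codewords that does not depend on the dictionary.

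*Index Terms*— Lasso, Safe screening, Streaming algorithms, Lower bounds.

## 1. INTRODUCTION

Let $\mathbf x$ and the codewords $\mathbf b_1,\dots,\mathbf b_m$ of a dictionary $\mathbf B$ be unit vectors in $\mathbb R^p$. The lasso problem is

$$\min_{\mathbf w}\ \tfrac12\Big\|\mathbf x-\sum_{i=1}^m w_i\mathbf b_i\Big\|^2+\lambda\sum_{i=1}^m|w_i|.\tag{1}$$

A screening test finds, before (1) is solved, codewords whose optimal weight $\tilde w_i$ is zero. The first tests bounded the dual solution by a sphere [2, 3]. Xiang and Ramadge [1] used a dome of radius

$$r=\sqrt{1-\lambda_{\max}^2}\,(1/\lambda-1/\lambda_{\max}),\qquad \lambda_{\max}=\max_i|\mathbf x^T\mathbf b_i|.$$

One pass over the dictionary finds $\mathbf b_*\in\{\pm\mathbf b_i\}$ with $\mathbf x^T\mathbf b_*=\lambda_{\max}$. A second pass applies their Theorem 1, a closed-form condition on $\mathbf x^T\mathbf b_i$ and $\mathbf b_*^T\mathbf b_i$.

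The best worst-case radius we know of at this cost is $r/2$. It is attained by the Sasvi dome [4] started at $\lambda_{\max}$, and by its enclosing EDPP ball [5]. Other tests add half-spaces [6] or use a general primal-dual pair, as do the GAP regions [7], Dynamic Sasvi [8], the Hölder dome [9] and the RYU ball [10]. All of them need a dual feasible point. Checking the feasibility of a point found during the first pass ordinarily takes an extra pass, and without a better point than $\mathbf x/\lambda_{\max}$ the worst-case radius stays at $r/2$.

We certify better points from a small summary made during the first pass. This gives a dome of radius below $r/2$ for all $\lambda<\lambda_{\max}<1$, once its tolerance is small enough (Theorem 1). A larger summary gives a test that is optimal among two-pass tests (Theorem 2). Explicit lower bounds show that only a constant factor was available, and that the new dome is asymptotically optimal among domes as $\lambda\to1$ (Theorem 3).

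The closest techniques come from streaming algorithms for enclosing balls. Agarwal and Sharathkumar [11] summarize a stream by a chain of successive solutions, and prove lower bounds by hiding one point among many similar ones. We use both ideas. Chains also give the optimal one-pass approximation of the enclosing radius [12]. Our first summary uses Gilbert's update [13], and our second resembles the enumeration of mistake sequences in [14].

In §2 we fix the model and show the limit of the usual correlations. We derive the tests in §3, prove optimality in §4 and conclude in §5.

## 2. PRELIMINARIES

Write $\mu=\lambda_{\max}$ and assume $0<\lambda<\mu<1$. If $\lambda\ge\mu$ or $\mu=1$, the dual solution is known explicitly. Put

$$\mathbf y=\mathbf x/\lambda,\qquad s=\sqrt{1-\mu^2},\qquad D=1/\lambda-1/\mu,\qquad r=sD.$$

Let $\mathbf e\perp\mathbf b_*$ be the unit vector with $\mathbf x=\mu\mathbf b_*+s\mathbf e$. Dictionaries may contain repeated codewords.

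The dual solution $\tilde{\boldsymbol\theta}$ is the projection of $\mathbf y$ onto $\mathcal F=\{\boldsymbol\theta:|\boldsymbol\theta^T\mathbf b_i|\le1\ \forall i\}$. Equivalently, it is the point of $\mathcal F$ with

$$\mathbf y-\tilde{\boldsymbol\theta}\in\operatorname{cone}\{\mathbf b\in\{\pm\mathbf b_i\}:\tilde{\boldsymbol\theta}^T\mathbf b=1\}.\tag{2}$$

Every solution of (1) satisfies $\mathbf x=\sum_i\tilde w_i\mathbf b_i+\lambda\tilde{\boldsymbol\theta}$, and $|\tilde{\boldsymbol\theta}^T\mathbf b_i|<1$ implies $\tilde w_i=0$ [1]. This implication is the *core test*. A test *complies* with it if it rejects only such codewords. For a region $\mathcal R\ni\tilde{\boldsymbol\theta}$, the test $T_{\mathcal R}$ rejects $\mathbf b_i$ when $|\boldsymbol\theta^T\mathbf b_i|<1$ throughout $\mathcal R$. The radius of a region is that of its smallest enclosing ball.

Define

$$\phi(\boldsymbol\theta,\mathbf u)=(\mathbf y-\boldsymbol\theta)^T(\boldsymbol\theta-\mathbf u)=\tfrac14\|\mathbf y-\mathbf u\|^2-\big\|\boldsymbol\theta-\tfrac12(\mathbf y+\mathbf u)\big\|^2.\tag{3}$$

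The set $\mathcal S(\mathbf u)=\{\boldsymbol\theta:\phi(\boldsymbol\theta,\mathbf u)\ge0\}$ is the ball with diameter $[\mathbf u,\mathbf y]$. By the projection inequality it contains $\tilde{\boldsymbol\theta}$ whenever $\mathbf u\in\mathcal F$. The Sasvi dome is

$$\mathcal G_0=\mathcal S(\mathbf x/\mu)\cap\{\boldsymbol\theta:\mathbf b_*^T\boldsymbol\theta\le1\}.$$

It lies inside the dome of [1]. Its base disc has center $\mathbf q_0=\mathbf x/\mu+(r/2)\mathbf e$ and radius $r/2$.

**Two-pass tests.** The first pass reads the codewords in a given order and ends with a summary. The second pass decides on each codeword from that codeword and the summary. The test has *footprint* $F$ if, between codewords, it retains at most $F$ of the codewords already read and $F$ further bits. It has free access to $\mathbf x$, $\lambda$ and a random string.

For lower bounds we call a test *safe* if, on every instance, with probability at least $0.9$ it keeps all codewords that have nonzero weight in every solution. As in [1], running times count real arithmetic operations.

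**Twins.** The *twins* of a vector $\mathbf a$ with $\|\mathbf a\|\le1$ are the unit vectors $\mathbf a\pm\sqrt{1-\|\mathbf a\|^2}\,\mathbf e_0$, where $\mathbf e_0$ is a new coordinate direction. Their average is $\mathbf a$.

**Proposition 1.** *For all $\lambda<\mu<1$ there are two dictionaries with the same $\mathbf b_*$ and the same correlations $\{\mathbf x^T\mathbf b_i,\mathbf b_*^T\mathbf b_i\}$ whose dual solutions are at distance $r$.*

*Proof.* Take a unit vector $\mathbf e'\perp\mathbf b_*,\mathbf e$ and let $\boldsymbol\theta_\pm=\mathbf q_0\pm(r/2)\mathbf e'$. Then

$$\mathbf y-\boldsymbol\theta_\pm=\mu D\,\mathbf b_*+(r/2)(\mathbf e\mp\mathbf e'),$$

which is orthogonal to $\boldsymbol\theta_\pm-\mathbf x/\mu$. Let $\mathbf a_\pm$ be the positive multiple of this vector with $\mathbf x^T\mathbf a_\pm=\mu$. Then $\boldsymbol\theta_\pm^T\mathbf a_\pm=1$ and $\|\mathbf a_\pm\|^2=\mu^2/(\mu^2+s^2/2)<1$.

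Let $\mathbf B_\pm$ consist of $\mathbf b_*$ followed by the twins of $\mathbf a_\pm$. By (2) its dual solution is $\boldsymbol\theta_\pm$. The two dictionaries differ by a reflection that fixes $\mathbf x$ and $\mathbf b_*$. ∎

So a region determined by $\mathbf x$, $\mathbf b_*$ and the $2m$ correlations of [1] cannot have worst-case radius below $r/2$, however these numbers are processed.

## 3. THE CERTIFIED DOME TEST

Fix a tolerance $\eta\in(0,1]$ and let $\Pi=I-\mathbf x\mathbf x^T$. The first pass finds $\mathbf b_*$ and assigns each signed codeword $\mathbf b=\pm\mathbf b_i$ to the bucket $\lfloor\mathbf x^T\mathbf b/\eta\rfloor$.

Each bucket has a current *center* $\mathbf c$, initially its first member. When a member $\mathbf b$ arrives with $(\Pi\mathbf c)^T(\mathbf b-\mathbf c)<-\eta$, the new center is the point $\mathbf c'$ of the segment $[\mathbf c,\mathbf b]$ that minimizes $\|\Pi\mathbf c'\|$. All past centers are kept. For each center $\mathbf c$ let

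$$\mathcal C_{\mathbf c}=\{\mathbf b:\|\mathbf b\|\le1,\ \mathbf x^T\mathbf b\le\mu,\ |\mathbf x^T(\mathbf b-\mathbf c)|\le\eta,\ (\Pi\mathbf c)^T(\mathbf b-\mathbf c)\ge-\eta\}.$$

The summary defines an outer and an inner approximation of $\mathcal F$:

$$\mathcal O=\{\boldsymbol\theta:\mathbf b_*^T\boldsymbol\theta\le1,\ \mathbf c^T\boldsymbol\theta\le1\text{ for all centers }\mathbf c\},$$

$$\mathcal I=\{\mathbf u:\|\mathbf u\|\le1/\lambda,\ \mathbf u^T\mathbf b\le1\text{ for all }\mathbf b\in\textstyle\bigcup_{\mathbf c}\mathcal C_{\mathbf c}\}.$$

**Lemma 1.** *There are $O(\eta^{-3})$ centers, and $\mathbf x/\mu\in\mathcal I\subseteq\mathcal F\subseteq\mathcal O$.*

*Proof.* At an update, moving a fraction $t=\eta/4$ of the way to $\mathbf b$ already lowers $\|\Pi\mathbf c\|^2$ by at least $2t\eta-4t^2=\eta^2/4$. So each of the $O(1/\eta)$ buckets has at most $1+4/\eta^2$ centers.

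Centers are convex combinations of members of their bucket, so $\mathcal F\subseteq\mathcal O$. After an update, minimality gives $(\Pi\mathbf c')^T(\mathbf b-\mathbf c')\ge0$. Thus each signed codeword lies in $\mathcal C_{\mathbf c}$ for the center that is current just after it is processed, and $\mathcal I\subseteq\mathcal F$. The constraint $\mathbf x^T\mathbf b\le\mu$ gives $\mathbf x/\mu\in\mathcal I$. ∎

The next lemma is the main step. From a point of $\mathcal O$ it builds a point of $\mathcal I$, by halving the component orthogonal to $\mathbf x$ and then moving toward $\mu\mathbf x$.

**Lemma 2.** *Let $\gamma=\min\{\mu^2,\lambda/\mu\}$. For every $\boldsymbol\theta\in\mathcal O$ there is $\mathbf u\in\mathcal I$ with*

$$\phi(\boldsymbol\theta,\mathbf u)\le\frac{r^2}{4(1+\gamma)}+\frac{2\eta}{\lambda^3}.$$

*Proof.* Write $\boldsymbol\theta=a\mathbf x+\mathbf z$ with $\mathbf z\perp\mathbf x$. Define $\alpha$ and $\tau$ by $a=1/\mu+s^2D\alpha$ and $\|\mathbf z\|=\mu r\tau$. Then

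$$A:=\phi(\boldsymbol\theta,\mathbf x/\mu)/r^2=\alpha(1-s^2\alpha)-\mu^2\tau^2=\alpha(1-\alpha)-\mu^2(\tau^2-\alpha^2).$$

If $A\le0$, take $\mathbf u=\mathbf x/\mu$. Otherwise $\boldsymbol\theta\in\mathcal S(\mathbf x/\mu)$, so $\alpha\ge0$ and both $\|\boldsymbol\theta\|$ and $\|\mathbf y-\boldsymbol\theta\|$ are at most $1/\lambda$. From $1\ge\mathbf b_*^T\boldsymbol\theta\ge\mu a-s\|\mathbf z\|$ we get $\alpha\le\tau$. Since $\tau\le\tau^2+\frac14$,

$$\gamma(\tau-\alpha)\le\mu^2\big[(\alpha-\tfrac12)^2+\tau^2-\alpha^2\big]\le\tfrac14-A.\tag{4}$$

*Case (i): $\tau>1$.* Here $A\le\alpha(1-\alpha)\le1-\alpha\le\tau-\alpha$. By (4), $(1+\gamma)A\le\frac14$, and $\mathbf u=\mathbf x/\mu$ works.

*Case (ii): $\tau\le1$.* Put $k=\|\mathbf z\|/(2s)=\mu D\tau/2$, so that $1+2k\le\mu/\lambda\le1/\gamma$. Let

$$\mathbf u_0=\frac{a\mathbf x+\mathbf z/2+k\mu\mathbf x}{1+k},\qquad\mathbf u_1=\frac{\mathbf u_0}{1+2\eta/\lambda}.$$

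We first show $\mathbf u_1\in\mathcal I$. As a convex combination of $a\mathbf x+\mathbf z/2$ and $\mu\mathbf x$, the point $\mathbf u_0$ has norm at most $1/\lambda$.

Take $\mathbf b\in\mathcal C_{\mathbf c}$ and set $\beta=\mathbf x^T\mathbf b$ and $\sigma=(1-\mu\beta)/s$. Then $\sigma\ge s$ because $\beta\le\mu$. Also $\|\Pi\mathbf b\|\le\sigma$, because $\mu\beta+s\|\Pi\mathbf b\|\le1$ by Cauchy–Schwarz. Hence

$$\|\Pi\mathbf c-\tfrac12\Pi\mathbf b\|^2=\tfrac14\|\Pi\mathbf b\|^2-(\Pi\mathbf c)^T(\mathbf b-\mathbf c)\le\sigma^2/4+\eta\le(\sigma/2+\eta/s)^2.$$

It follows that

$$\begin{aligned}1\ge\mathbf c^T\boldsymbol\theta&\ge a(\beta-\eta)+\tfrac12\mathbf z^T\mathbf b-\|\mathbf z\|(\sigma/2+\eta/s)\\&=(1+k)\,\mathbf u_0^T\mathbf b-k-\eta(a+2k).\end{aligned}$$

Since $a+2k\le2/\lambda$, we get $\mathbf u_0^T\mathbf b\le1+2\eta/\lambda$. Thus $\mathbf u_1\in\mathcal I$.

Now let $X=\phi(\boldsymbol\theta,\mathbf u_0)/r^2$. Take the inner product of

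$$(1+k)(\boldsymbol\theta-\mathbf u_0)=k(a-\mu)\mathbf x+(k+\tfrac12)\mathbf z\quad\text{and}\quad\mathbf y-\boldsymbol\theta=D(1-s^2\alpha)\mathbf x-\mathbf z.$$

Using $a-\mu=s^2/\mu+s^2D\alpha$, this gives

$$(2+2k)X=(1+2k)A+(\tau-\alpha)(1-s^2\alpha)\le(1+2k)A+\tau-\alpha.$$

Together with (4),

$$\gamma(2+2k)\,X+\big(1-\gamma(1+2k)\big)A\le A+\gamma(\tau-\alpha)\le\tfrac14.$$

The two weights on the left are nonnegative and sum to $1+\gamma$. So $\min\{X,A\}\le1/(4(1+\gamma))$. Finally,

$$\phi(\boldsymbol\theta,\mathbf u_1)-\phi(\boldsymbol\theta,\mathbf u_0)\le\|\mathbf y-\boldsymbol\theta\|\,\|\mathbf u_0-\mathbf u_1\|\le2\eta/\lambda^3.$$

Hence one of $\mathbf u_1$ and $\mathbf x/\mu$ works. ∎

Between the passes, choose $\mathbf u\in\mathcal I$ to minimize $\max_{\boldsymbol\theta\in\mathcal O}\phi(\boldsymbol\theta,\mathbf u)$, and call the minimum $R^2$. Let $\mathbf q$ be the projection of $(\mathbf y+\mathbf u)/2$ onto $\mathcal O$. Write $(\mathbf y+\mathbf u)/2=\mathbf q+d\mathbf n$ with $d\ge0$ and $\|\mathbf n\|=1$, taking $\mathbf n=\mathbf 0$ if $d=0$. With $\rho=\|\mathbf y-\mathbf u\|/2$, equation (3) gives $R^2=\rho^2-d^2$. The *certified dome* is

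$$\mathcal D=\mathcal S(\mathbf u)\cap\{\boldsymbol\theta:\mathbf n^T(\boldsymbol\theta-\mathbf q)\le0\}.$$

**Theorem 1.** *For every dictionary and every order of its codewords, $\mathcal D$ contains $\tilde{\boldsymbol\theta}$ and lies within distance $R$ of $\mathbf q$, where*

$$R^2\le\frac{r^2}{4\,(1+\min\{\lambda_{\max}^2,\ \lambda/\lambda_{\max}\})}+\frac{2\eta}{\lambda^3}.\tag{5}$$

*The test $T_{\mathcal D}$ is*

$$\big(Q_l(\mathbf n^T\mathbf b_i)<\mathbf q^T\mathbf b_i<Q_u(\mathbf n^T\mathbf b_i)\big)\ \Rightarrow\ \tilde w_i=0,$$

*where $Q_l(t)=-Q_u(-t)$ and*

$$Q_u(t)=\begin{cases}1-\rho-dt,&t<-d/\rho;\\1-R\sqrt{1-t^2},&t\ge-d/\rho.\end{cases}$$

*It rejects every codeword with $|\tilde{\boldsymbol\theta}^T\mathbf b_i|<1-2R$.*

*Proof.* By Lemma 1, $\mathbf u\in\mathcal F$, so $\tilde{\boldsymbol\theta}\in\mathcal S(\mathbf u)$. Also $\tilde{\boldsymbol\theta}\in\mathcal O$, so $\mathbf n^T(\tilde{\boldsymbol\theta}-\mathbf q)\le0$ by the projection inequality. Every $\boldsymbol\theta\in\mathcal D$ satisfies

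$$\|\boldsymbol\theta-\mathbf q\|^2\le\|\boldsymbol\theta-\mathbf q-d\mathbf n\|^2-d^2\le R^2.$$

This proves the first and last claims.

The function $\phi$ is continuous, concave in $\boldsymbol\theta$ and affine in $\mathbf u$. Both $\mathcal O$ and $\mathcal I$ are convex, and $\mathcal I$ is compact. Under these conditions Sion's theorem [15] gives $\min_{\mathcal I}\sup_{\mathcal O}\phi=\sup_{\mathcal O}\min_{\mathcal I}\phi$. So (5) follows from Lemma 2.

The form of the test is the standard dome calculation [1, 6]. For a unit vector $\mathbf b$ let $t=\mathbf n^T\mathbf b$. Over the ball, $\boldsymbol\theta^T\mathbf b$ is largest at $\mathbf q+d\mathbf n+\rho\mathbf b$. If $t<-d/\rho$, this point is in $\mathcal D$ and gives $\mathbf q^T\mathbf b+dt+\rho$. Otherwise the maximum over $\mathcal D$ is on the base disc and equals $\mathbf q^T\mathbf b+R\sqrt{1-t^2}$. That value is also correct when $d=0$. Apply this to $\pm\mathbf b_i$. ∎

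The *certified dome test* rejects a codeword when $T_{\mathcal D}$ or $T_{\mathcal G_0}$ does. So on every instance it rejects whatever the test of [1] or the Sasvi test rejects.

It uses three correlations per codeword in the first pass and four in the second. Its footprint is $O(\eta^{-3})$, because the centers can be recomputed from the codewords that created them. The choice of $\mathbf u$ is a convex program. By reflection symmetry it can be solved in the span of $\mathbf x$, $\mathbf b_*$ and the centers, so its size depends only on $\eta$. Any $\mathbf u\in\mathcal I$ gives a valid test, and an error in the minimization simply adds to $R^2$.

**Example.** Take $\lambda_{\max}=0.8$ and $\lambda=0.5$, the values illustrated in [1], so that $r=0.45$. As $\eta\to0$, the bound (5) on $R$ tends to $0.392\ldots r$. Append to each dictionary $\mathbf B_\pm$ of Proposition 1 the same $m-3$ copies of

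$$\mathbf b=0.59\,\mathbf q_0/\|\mathbf q_0\|-\sqrt{1-0.59^2}\,\mathbf e'.$$

Here $\mathbf q_0=\mathbf b_*+0.975\,\mathbf e$, so $\boldsymbol\theta_+^T\mathbf b\approx0.642$ and $\boldsymbol\theta_-^T\mathbf b\approx1.006$.

The constraint of $\mathbf b$ is therefore tight at the dual solution of the second enlarged dictionary. Consider a test that complies with the core test and sees only $\mathbf x$, $\mathbf b_*$, the tested codeword and the $2m$ correlations. It rejects nothing in the first enlarged dictionary. For small $\eta$ we have $1-2R>0.646$, so $T_{\mathcal D}$ rejects all but three codewords.

### 3.1. The sentinel test

We now use a larger summary and allow a region that is not a dome. Let $h=\lceil2/(\lambda\eta)^2\rceil$. For each subspace $V$ fix an $\eta$-net of $\{\mathbf u\in V:\|\mathbf u\|\le1/\lambda\}$ with at most $(3/(\lambda\eta))^{\dim V}$ points.

The first pass grows a tree whose nodes carry subspaces. The root has depth $0$ and carries $\operatorname{span}(\mathbf x)$. When a node is created, the points of its net go on duty as *sentinels*.

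When a codeword $\mathbf b$ is read, every sentinel $\mathbf u$ on duty with $|\mathbf u^T\mathbf b|>1+2\eta$ retires. If any sentinel retires, $\mathbf b$ is stored. A retiring sentinel whose node $V$ has depth less than $h$ creates a child carrying $V+\operatorname{span}(\mathbf b)$. The child's sentinels begin with the next codeword.

Let $\mathcal K$ consist of $\mathbf b_*$ and the stored codewords. Let $\mathcal U_0,\mathcal U_1,\dots$ be the successive sets of sentinels on duty between codewords. Define

$$\mathcal A=\pm\mathcal K\ \cup\ \bigcup_j\{\mathbf a:\|\mathbf a\|\le1,\ |\mathbf x^T\mathbf a|\le\mu,\ |\mathbf u^T\mathbf a|\le1+2\eta\ \ \forall\mathbf u\in\mathcal U_j\},$$

$$\mathcal R_\eta=\big\{\boldsymbol\theta:|\boldsymbol\theta^T\mathbf b|\le1\ \forall\mathbf b\in\mathcal K,\ \ \mathbf y-\boldsymbol\theta\in\operatorname{cone}\{\mathbf a\in\mathcal A:\boldsymbol\theta^T\mathbf a=1\}\big\}.\tag{6}$$

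The *sentinel test* is $T_{\mathcal R_\eta}$.

**Lemma 3.** *We have $\tilde{\boldsymbol\theta}\in\mathcal R_\eta\subseteq\mathcal G_0$. The sentinel test has footprint $\exp(O(h^2\log h))$ and, for fixed $\lambda$ and $\eta$, runs in time $O(mp)$.*

*Proof.* A codeword is either stored or retires no sentinel, so every signed codeword lies in $\mathcal A$. By (2), $\tilde{\boldsymbol\theta}\in\mathcal R_\eta$. If $\mathbf y-\boldsymbol\theta=\sum_jw_j\mathbf a_j$ as in (6), then $\phi(\boldsymbol\theta,\mathbf x/\mu)=\sum_jw_j(1-\mathbf x^T\mathbf a_j/\mu)\ge0$. Since $\mathbf b_*\in\mathcal K$, this gives $\mathcal R_\eta\subseteq\mathcal G_0$.

The tree has depth at most $h$. Each node has at most $(3/(\lambda\eta))^{h+1}$ sentinels, and each sentinel retires at most once. This bounds the number of stored codewords, and replaying them reproduces the tree.

For the second pass let $L=\operatorname{span}(\mathbf x,\mathcal K)$, which contains all sentinels. The region is invariant under orthogonal maps that fix $L$ pointwise. So, to test $\mathbf b_i$, we may restrict $\boldsymbol\theta$ to a subspace $L'\supseteq L$ of dimension $\min\{p,\dim L+1\}$ that contains $\mathbf b_i$.

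Projecting the generators $\mathbf a_j$ onto $L'$ preserves the conditions in (6). By Carathéodory's theorem, $\dim L'$ generators suffice. Rejection is thus a first-order sentence over the reals whose size is bounded in terms of $\lambda$ and $\eta$. By Tarski–Seidenberg quantifier elimination, it is decided by boundedly many arithmetic operations and comparisons on the coordinates in $L'$. These coordinates cost $O(p)$ per codeword. ∎

**Lemma 4.** *For any $\boldsymbol\theta,\boldsymbol\theta'\in\mathcal R_\eta$ there are subspaces $\operatorname{span}(\mathbf x)=V_0\subseteq V_1\subseteq\dots\subseteq V_k=\mathbb R^p$, with orthogonal projections $P_t$, such that each $\mathbf a\in\mathcal A$ has an index $t$ with*

$$|\mathbf a^TP_t\boldsymbol\theta|\le1+3\eta\quad\text{and}\quad|\mathbf a^TP_t\boldsymbol\theta'|\le1+3\eta.\tag{7}$$

*Proof.* By Lemma 3 both points have norm at most $1/\lambda$. Start at the root. At a node $V_t$, pick sentinels $\mathbf u_t$ and $\mathbf u_t'$ within $\eta$ of $P_t\boldsymbol\theta$ and $P_t\boldsymbol\theta'$. If neither ever retires, stop.

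Otherwise let $\mathbf b$ be the first codeword to retire one of them, say $\mathbf u_t$, and put $V_{t+1}=V_t+\operatorname{span}(\mathbf b)$. Then $|\mathbf b^TP_t\boldsymbol\theta|>1+\eta$. But $\mathbf b\in\mathcal K$, so $|\mathbf b^TP_{t+1}\boldsymbol\theta|=|\mathbf b^T\boldsymbol\theta|\le1$. Hence $\|P_t\boldsymbol\theta\|^2+\|P_t\boldsymbol\theta'\|^2$ increases by more than $\eta^2$ at this step. The sum never exceeds $2/\lambda^2$, so $t<h$. The child $V_{t+1}$ was therefore created, and the walk eventually stops.

The pair $\{\mathbf u_{t+1},\mathbf u'_{t+1}\}$ goes on duty exactly when the pair $\{\mathbf u_t,\mathbf u'_t\}$ is broken. So every $\mathcal U_j$ contains one of these pairs, which gives (7) for $\mathbf a\notin\pm\mathcal K$. For $\mathbf a\in\pm\mathcal K$, append $\mathbb R^p$ to the chain and use it. ∎

## 4. OPTIMALITY

The lower bounds rest on one construction. Fix unit vectors $\mathbf g_1,\dots,\mathbf g_{n+1}\in\mathbb R^{p'}$, subspaces $W_1\subseteq\dots\subseteq W_n\subseteq\mathbb R^{p'}$ containing $\mathbf x$, and $\epsilon>0$. Let $\bar{\mathbf g}_j$ be the projection of $\mathbf g_j$ onto $W_j$.

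For an integer $M\to\infty$, put $N=p'+\lceil4(\lambda\epsilon)^{-2}\ln M\rceil$. Let $\Gamma$ be a uniformly random orthogonal map of $\mathbb R^N$ that fixes $\mathbf x$. A *decoy* for $\mathbf g_j$ is the unit vector

$$\Gamma\bar{\mathbf g}_j+\|\mathbf g_j-\bar{\mathbf g}_j\|\,\boldsymbol\xi,$$

where $\boldsymbol\xi$ is uniform on the unit sphere of $(\Gamma W_j)^\perp$. It has the same correlation with $\mathbf x$ as $\mathbf g_j$.

For $J\subseteq\{1,\dots,n\}$, the dictionary $\mathbf B_J$ consists of $n$ blocks of $M$ codewords, followed by $\Gamma\mathbf g_{n+1}$. Block $j$ consists of decoys for $\mathbf g_j$, all independent given $\Gamma$. If $j\in J$, a uniformly chosen one is replaced by $\Gamma\mathbf g_j$.

Call a test *small* if its footprint is $o(m/\log m)$ on dictionaries of dimension $O(\log m)$. This includes every footprint that is polynomial in the dimension and in $\log m$.

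**Lemma 5.** *(i) Fix $\boldsymbol\theta\in\mathbb R^{p'}$ with $\|\boldsymbol\theta\|\le1/\lambda$. With probability $1-o(1)$, for all $j$, every decoy $\mathbf b$ for $\mathbf g_j$ satisfies $|\mathbf b^T\Gamma\boldsymbol\theta-\bar{\mathbf g}_j^T\boldsymbol\theta|\le\epsilon$.*

*(ii) For a small test, the joint law of $\Gamma$, the random string and the summary on $\mathbf B_J$ is within total variation distance $o(1)$ of their joint law on $\mathbf B_\emptyset$.*

*Proof.* (i) For $\boldsymbol\xi$ uniform on the unit sphere of $\mathbb R^k$ and $\|\mathbf v\|\le1$, we have $\Pr(|\boldsymbol\xi^T\mathbf v|>t)\le2e^{-kt^2/2}$ [16]. So each of the at most $nM$ decoys fails with probability at most $2/M^2$.

(ii) Since $n$ is fixed, it suffices to compare $J$ with $J\setminus\{j\}$ for $j=\min J$. Generate block $j$ as follows. Draw an $M\times2$ array of decoys, with columns indexed by $0$ and $1$. Overwrite a uniformly random cell $(I,\iota)$ with $\Gamma\mathbf g_j$. From row $l$, present the entry in column $X_l$. Taking $X\in\{0,1\}^M$ uniform subject to $X_I=\iota$ gives $\mathbf B_J$. Imposing $X_I\ne\iota$ instead gives $\mathbf B_{J\setminus\{j\}}$.

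Let $Z$ consist of the restriction of $\Gamma$ to $W_j$, the earlier blocks, the array and the random string. The earlier blocks contain only decoys, so they depend on $\Gamma$ only through this restriction. Given the restriction, $\Gamma\mathbf g_j$ is itself distributed as a decoy. Hence $(I,\iota)$ is uniform given $Z$.

Given $Z$, the memory state $\Sigma$ after block $j$ is a function of $X$. It takes at most $e^H$ values, where $H=O(F\log m)=o(M)$. For uniform $X$, let $\Delta_l$ be the total variation distance between the laws of $\Sigma$ given $X_l=0$ and given $X_l=1$. Pinsker's inequality and the independence of the bits give, with mutual information in nats,

$$\tfrac12\sum_l\Delta_l^2\le\sum_l\mathrm I(X_l;\Sigma)\le\mathrm I(X;\Sigma)\le H.$$

The joint law of $Z$, $(I,\iota)$, $\Gamma$ and the later codewords is the same in the two experiments. Given all of these, the two laws of $\Sigma$ are at distance $\Delta_I$. The final summary is a function of these variables and $\Sigma$. The required distance is therefore at most $\mathbb E\Delta_I\le\sqrt{2H/M}=o(1)$. ∎

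We also need a stability bound. Put $\delta=2\sqrt\eta/\lambda$.

**Lemma 6.** *If a dictionary has dual solution $\boldsymbol\theta$, then adding codewords with $|\boldsymbol\theta^T\mathbf b|\le1+4\eta$ moves the dual solution by at most $\delta$.*

*Proof.* Let $\hat{\boldsymbol\theta}$ be the new solution and $f=\|\cdot-\mathbf y\|^2$. The point $\boldsymbol\theta/(1+4\eta)$ is feasible for the new dictionary. The projection inequality and the convexity of $f$ give

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le f(\hat{\boldsymbol\theta})-f(\boldsymbol\theta)\le f\big(\boldsymbol\theta/(1+4\eta)\big)-f(\boldsymbol\theta)\le4\eta f(\mathbf 0)=\delta^2.\qquad∎$$

A test can be tailored to recognize one particular dictionary, so we compare tests on paddings. A *padding* of $\mathbf B$ is obtained in three steps:

- embed $\mathbf B$ in a larger space and apply an orthogonal map $\Gamma$ that fixes $\mathbf x$;
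- add codewords with $|\mathbf x^T\mathbf b|\le\lambda_{\max}$ and $|\mathbf b^T\Gamma\tilde{\boldsymbol\theta}|\le1+4\eta$;
- reorder the codewords.

Padding preserves $\lambda_{\max}$ and all correlations among $\mathbf x$ and the original codewords. By Lemma 6, the new dual solution is within $\delta$ of $\Gamma\tilde{\boldsymbol\theta}$.

**Theorem 2.** *Run the sentinel test on any dictionary $\mathbf B$, and let $\nu_i=\sup_{\boldsymbol\theta\in\mathcal R_\eta}|\boldsymbol\theta^T\mathbf b_i|$.*

*(a) If $\nu_i<1$, the sentinel test rejects $\mathbf b_i$, and $\tilde w_i=0$.*

*(b) If $\nu_i>1+\delta$, then every small safe two-pass test keeps $\mathbf b_i$ with probability at least $0.8$ on some padding of $\mathbf B$.*

*(c) Suppose the first pass of a small test outputs a region that, on every instance, contains the dual solution with probability at least $0.9$. Then for any $\boldsymbol\theta,\boldsymbol\theta'\in\mathcal R_\eta$ there is an instance with the same $\lambda$ and $\lambda_{\max}$ on which that region has diameter at least $\|\boldsymbol\theta-\boldsymbol\theta'\|-2\delta$ with probability at least $0.7$.*

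*Proof.* Part (a) follows from Lemma 3.

For $\boldsymbol\theta\in\mathcal R_\eta$, choose finitely many generators in (6) that represent $\mathbf y-\boldsymbol\theta$, and let $\mathbf E_{\boldsymbol\theta}$ be the list of their twins. By (2), the dictionary $\mathbf E_{\boldsymbol\theta}$ has dual solution $\boldsymbol\theta$, with or without $\mathbf b_*$ added. Twins inherit (7) and the bound $|\mathbf x^T\mathbf a|\le\mu$.

(b) Choose $\boldsymbol\theta\in\mathcal R_\eta$ with $|\boldsymbol\theta^T\mathbf b_i|>1+\delta$, and apply Lemma 4 to $\boldsymbol\theta$ and $\tilde{\boldsymbol\theta}$. Let $\mathbf g_1,\dots,\mathbf g_n$ list $\mathbf E_{\boldsymbol\theta}$ and the codewords of $\mathbf B$ other than the $i$th, sorted by their index in (7). Let $W_j$ be the corresponding subspace. Put $\mathbf g_{n+1}=\mathbf b_i$ and $\epsilon=\eta$.

By (7) and Lemma 5(i), with probability $1-o(1)$ every decoy has absolute correlation at most $1+4\eta$ with both $\Gamma\boldsymbol\theta$ and $\Gamma\tilde{\boldsymbol\theta}$.

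Let $J'$ index $\mathbf E_{\boldsymbol\theta}$. On the event just described, Lemma 6 shows that $\mathbf B_{J'}$ without its last codeword has dual solution within $\delta$ of $\Gamma\boldsymbol\theta$. That solution violates the constraint of $\Gamma\mathbf b_i$. If some solution of (1) for $\mathbf B_{J'}$ gave the last codeword zero weight, removing it would not change the dual solution. So it has nonzero weight in every solution, and a safe test keeps it with probability at least $0.9-o(1)$.

The decision on the last codeword is a function of $\Gamma$, the random string and the summary. By Lemma 5(ii), the test also keeps it with probability at least $0.9-o(1)$ on $\mathbf B_J$, where $J$ indexes the codewords from $\mathbf B$. With probability $1-o(1)$, $\mathbf B_J$ is a padding of $\mathbf B$. Averaging over $\mathbf B_J$ for large $M$ proves (b).

(c) Apply Lemma 4 to $\boldsymbol\theta$ and $\boldsymbol\theta'$. Use the same construction with $\mathbf E_{\boldsymbol\theta}$ and $\mathbf E_{\boldsymbol\theta'}$, and with $\mathbf g_{n+1}=\mathbf b_*$. When $J$ indexes $\mathbf E_{\boldsymbol\theta}$, Lemma 6 shows that the region has a point within $\delta$ of $\Gamma\boldsymbol\theta$ with probability at least $0.9-o(1)$. By Lemma 5(ii) the same holds on $\mathbf B_\emptyset$. The argument also applies to $\boldsymbol\theta'$, so on $\mathbf B_\emptyset$ both events occur with probability at least $0.8-o(1)$. ∎

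By (a) and (b), the single number $\nu_i$ determines whether rejection can be guaranteed, apart from the window $[1,1+\delta]$. By (c), for each $\lambda$ and $\lambda_{\max}$ the sentinel region has the least possible worst-case diameter, up to $2\delta$.

We end with explicit lower bounds. Part (a) below covers every region that contains $\mathcal F\cap\mathcal S(\mathbf u)$ for a feasible point $\mathbf u$ produced by the first pass. In particular, it covers the ball $\mathcal S(\mathbf u)$ cut by any number of half-spaces that contain $\mathcal F$.

**Theorem 3.** *Fix $\lambda<\mu<1$ and a small test.*

*(a) Suppose the first pass outputs a point $\mathbf u$ that, on every instance, is in $\mathcal F$ with probability at least $0.9$. Then on some instance with $\lambda_{\max}=\mu$, with probability at least $0.7$, the set $\mathcal F\cap\mathcal S(\mathbf u)$ has radius at least*

$$R_0=\frac{r}{2\sqrt{1+\sqrt{\lambda/\mu}}}.$$

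*(b) Suppose the first pass outputs a region as in Theorem 2(c). Then on some instance with $\lambda_{\max}=\mu$, with probability at least $0.7$, the region has radius at least $r/4$.*

*Proof.* Use coordinates in the plane of $\mathbf x$ and $\mathbf b_*$ with $\mathbf x=(1,0)$, $\mathbf b_*=(\mu,-s)$ and $\mathbf e=(s,\mu)$. Let $\ell=r/2$ for (a) and $\ell=r$ for (b). Put

$$\mathbf o=\mathbf x/\mu+\ell\mathbf e=(a,\mu\ell),\qquad\mathbf g=(\beta,\sigma),\qquad\beta=1/a,\qquad\sigma=\sqrt{1-\beta^2}.$$

The lines $\mathbf b_*^T\boldsymbol\theta=1$ and $\mathbf g^T\boldsymbol\theta=1$ meet at $\mathbf v=\mathbf o-\kappa\ell\mathbf e$, where $\kappa=\sigma\mu/(\beta s+\sigma\mu)$. Since $a\ge1/\mu+s^2D/2$,

$$(\sigma/\beta)^2=a^2-1>(s/\mu)^2(1+\mu D)=(s/\mu)^2\,\mu/\lambda.$$

Therefore

$$\tfrac12<\frac1{1+\sqrt{\lambda/\mu}}<\kappa<1.\tag{8}$$

Now decrease $\beta$ slightly, keeping $\mathbf g$ a unit vector and $\mathbf v=\mathbf o-\kappa\ell\mathbf e$ the intersection point. Then (8) still holds, and $0<\beta a<1$.

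For $0\le t<r$, the vector $\mathbf y-\mathbf x/\mu-t\mathbf e$ is a positive combination of $\mathbf g$ and $\mathbf b_*$. Indeed, its inner product with $\mathbf e$ is $r-t>0$, so the coefficient of $\mathbf g$ is positive. Its second coordinate is $-\mu t\le0$, so the coefficient of $\mathbf b_*$ is positive too.

Apply Lemma 5 with $n=1$, $\mathbf g_1=\mathbf g$, $W_1=\operatorname{span}(\mathbf x)$, $\mathbf g_2=\mathbf b_*$ and $\epsilon=1-\beta a$. Append two zero coordinates to all vectors. With probability $1-o(1)$, both $\Gamma\mathbf o$ and $\Gamma\mathbf v$ satisfy the constraints of all decoys.

(a) On $\mathbf B_{\{1\}}$, with probability at least $0.9$, we have $\mathbf u^T\Gamma\mathbf g\le1$ and $\mathbf u^T\Gamma\mathbf b_*\le1$. So the same holds on $\mathbf B_\emptyset$ with probability at least $0.9-o(1)$. Since $\mathbf y-\mathbf o$ is a positive combination of $\mathbf g$ and $\mathbf b_*$, these inequalities give

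$$\phi(\Gamma\mathbf o,\mathbf u)\ge(\mathbf y-\mathbf o)^T(\mathbf o-\mathbf v)=\kappa r^2/4\ge R_0^2.$$

Choose a unit vector $\mathbf z\perp\mathbf u$ supported on the two appended coordinates. Both points $\Gamma\mathbf o\pm R_0\mathbf z$ then lie in $\mathcal F\cap\mathcal S(\mathbf u)$.

(b) Here $\mathbf y-\mathbf o=\mu D\mathbf b_*$. By (2), with probability $1-o(1)$ the dual solution is $\Gamma\mathbf o$ on $\mathbf B_\emptyset$ and $\Gamma\mathbf v$ on $\mathbf B_{\{1\}}$. By Lemma 5(ii), the region produced on $\mathbf B_\emptyset$ contains both points with probability at least $0.8-o(1)$. Their distance is $\kappa r>r/2$. ∎

As $\lambda\to1$, the radius $R_0$ and the radius given by the main term of (5) are both asymptotic to $r/(2\sqrt2)$. At $\lambda_{\max}=0.8$ and $\lambda=0.5$ they are about $0.374\,r$ and $0.392\,r$.

## 5. CONCLUSION

Two passes and a constant footprint allow stronger screening than the correlations $\mathbf x^T\mathbf b_i$ and $\mathbf b_*^T\mathbf b_i$ can provide. The certified dome keeps the closed form of the test in [1] and lowers its radius from $r$ to below $r/2$. The sentinel test reaches the limit of two-pass screening up to any prescribed tolerance. Neither randomization nor a footprint of $o(m/\log m)$ improves on its guarantee.

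The footprints are constant in $m$ and $p$, but much larger than the three codewords of [1]. That of the sentinel test is exponential in a power of $1/(\lambda\eta)$, so its role is theoretical. The lower bounds let the dimension grow logarithmically with $m$, and assume that the summary is fixed during the second pass, as it is for region tests. They do not restrict methods that take more passes. Whether a footprint polynomial in $1/(\lambda\eta)$ can match the sentinel test remains open.

## 6. REFERENCES

[1] Z. J. Xiang and P. J. Ramadge, "Fast lasso screening tests based on correlations," in *IEEE ICASSP*, 2012.

[2] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," arXiv:1009.3515, 2010.

[3] Z. J. Xiang, H. Xu, and P. J. Ramadge, "Learning sparse representations of high dimensional data on large scale dictionaries," in *Advances in Neural Information Processing Systems*, 2011.

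[4] J. Liu, Z. Zhao, J. Wang, and J. Ye, "Safe screening with variational inequalities and its application to lasso," in *ICML*, 2014.

[5] J. Wang, P. Wonka, and J. Ye, "Lasso screening rules via dual polytope projection," *Journal of Machine Learning Research*, vol. 16, pp. 1063–1101, 2015.

[6] Z. J. Xiang, Y. Wang, and P. J. Ramadge, "Screening tests for lasso problems," arXiv:1405.4897, 2014.

[7] O. Fercoq, A. Gramfort, and J. Salmon, "Mind the duality gap: safer rules for the lasso," in *ICML*, 2015.

[8] H. Yamada and M. Yamada, "Dynamic Sasvi: strong safe screening for norm-regularized least squares," arXiv:2102.04108, 2021.

[9] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet, "Beyond GAP screening for lasso by exploiting new dual cutting half-spaces," arXiv:2203.00987, 2022.

[10] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet, "One to beat them all: 'RYU' – a unifying framework for the construction of safe balls," arXiv:2312.00640, 2023.

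[11] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," in *ACM-SIAM SODA*, 2010.

[12] "Minimum enclosing balls in high dimensions: optimal approximation across models," arXiv:2612.12054, 2026.

[13] E. G. Gilbert, "An iterative procedure for computing the minimum of a quadratic form on a convex set," *SIAM Journal on Control*, vol. 4, no. 1, pp. 61–80, 1966.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *COLT*, 2009.

[15] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, pp. 171–176, 1958.

[16] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.
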